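# Level bundle methods attain the optimal dimension-free exponent in affine-invariant weakly smooth convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the exponent of the first-order oracle complexity of convex optimization, with or without functional constraints, over an arbitrary family of convex bodies of unbounded dimension. The functions have smoothness level $\rho\in[0,1]$ in the norm defined by the body itself, and queries are made inside the body. Let $q\in[2,\infty]$ be the infimum of the powers for which the bodies carry uniformly convex prox-functions of uniformly bounded range. Then the worst-case number of oracle calls is $\epsilon^{-q/(1+\rho+q\rho)+o(1)}$, for deterministic and randomized methods alike. For $q=\infty$ this means $\epsilon^{-1/\rho+o(1)}$ if $\rho>0$, and no finite bound if $\rho=0$. An accelerated level bundle method attains the exponent with a suitable prox-function, which need not be efficiently computable. The new part is the lower bound, which builds hard functions from long blocks of an extremal martingale. For nonsmooth problems in an arbitrary norm, we also prove that dimension-free optimization is possible exactly when online learning is.

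**Keywords** Convex optimization · Acceleration · Bundle method · Oracle complexity · Uniform convexity

## 1 Introduction

### 1.1 Problem description

Let $X\subset\mathbb R^n$ be a convex body, that is, a compact convex set with nonempty interior. We consider the problem

$$f^*:=\min_{x\in X} f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\quad i=1,\dots,n_c, \tag{1}$$

which is assumed feasible. The number $n_c\ge0$ is arbitrary and enters none of our bounds.

Fix a norm $\|\cdot\|$ in which $X$ has diameter at most $1$, and let $\|\cdot\|_*$ be its dual. For $\rho\in[0,1]$, let $\mathcal F_\rho$ be the class of convex functions $\phi:\mathbb R^n\to\mathbb R$ such that

$$\|\xi\|_*\le1,\qquad \phi(\bar x)-\phi(x)-\langle\xi,\bar x-x\rangle\le\frac{2}{1+\rho}\|\bar x-x\|^{1+\rho} \tag{2}$$

for all $x,\bar x\in X$ and $\xi\in\partial\phi(x)$. The constants in (2) are a normalization. We assume $f,g_i\in\mathcal F_\rho$. The cases $\rho=0$, $0<\rho<1$ and $\rho=1$ are the nonsmooth, weakly smooth and smooth problems.

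An oracle call at $x\in X$ returns the values and subgradients of $f$ and all $g_i$. We write $\ell_\phi(x,z):=\phi(x)+\langle\xi,z-x\rangle$ for the resulting cutting plane. A point $x\in X$ is an $\epsilon$-solution if $f(x)\le f^*+\epsilon$ and $g_i(x)\le\epsilon$ for all $i$. Let $T_\rho(X,\epsilon)$ be the least number of calls with which some randomized method finds an $\epsilon$-solution of every such problem with probability at least $1/2$. For a family $\mathcal X$ of bodies, put $T_\rho(\mathcal X,\epsilon):=\sup_{X\in\mathcal X}T_\rho(X,\epsilon)$.

Our main case is the *intrinsic norm* of $X$, whose unit ball is $X-X$. Then $\|s\|_*$ is the width of $X$ in direction $s$, and the problem class is invariant under affine changes of variables.

Level bundle methods are stabilized by a prox-function, by which we mean a lower semicontinuous convex function $\omega:X\to[0,\Omega]$. We call $\Omega$ its range, and call $\omega$ a *$q$-prox-function*, for $q\ge2$, if

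$$\Delta_\omega(x,\bar x):=\frac{\omega(x)+\omega(\bar x)}2-\omega\Big(\frac{x+\bar x}2\Big)\ge\Big\|\frac{x-\bar x}2\Big\|^q,\qquad\forall\,x,\bar x\in X. \tag{3}$$

Let $\Omega_q(X)$ be the infimum of the ranges of such functions. It is nonincreasing in $q$. Define

$$q(\mathcal X):=\inf\Big\{q\ge2:\ \sup_{X\in\mathcal X}\Omega_q(X)<\infty\Big\},\qquad \nu(\rho,q):=\rho+\frac{1+\rho}{q}, \tag{4}$$

with $\inf\emptyset=\infty$ and $\nu(\rho,\infty)=\rho$.

With a $q$-prox-function, accelerated methods converge at the rate $k^{-\nu(\rho,q)}$. We ask whether this is the only way to converge fast. Could there be feasible sets with no good prox-function on which some entirely different method does better?

### 1.2 Related work

The level method of Lemaréchal, Nemirovskii and Nesterov [13] was extended to non-Euclidean prox-functions in [2] and accelerated by Lan [11]. Chen, Ye and Zhang [4] treated functional constraints with the accelerated constrained level bundle (ACLB) method. In the Euclidean norm it needs $\mathcal O(\epsilon^{-3(1+\rho)/(1+3\rho)})$ oracle calls. Deng, Lan and Lin [6] reduced the exponent to the optimal value $2/(1+3\rho)$. The exponent $1/\nu(\rho,q)$ for uniformly convex geometries goes back to Nemirovski and Nesterov [17]. The affine-invariant formulation is that of d'Aspremont, Guzmán and Jaggi [5], who showed that their method is nearly optimal on $\ell_p$-balls.

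The known lower bounds rest on a fixed system of directions. Nemirovski and Yudin [18] and Guzmán and Nemirovski [8] use the coordinates of $\ell_p$-balls, and their bounds pass to bodies that have such balls as linear images. Randomized and parallel versions are in [7, 16]. For general sets, Srebro and Sridharan bounded the nonsmooth complexity from below by the fat-shattering dimension, and Sridharan asked whether a converse holds [24]. By the Maurey–Pisier theorem [15], such arguments reach the exponent given by the *Rademacher* type of the dual norm.

The existence of prox-functions is instead governed by *martingale* type, by a theorem of Pisier [20]. Srebro, Sridharan and Tewari [23] used this to prove that mirror descent is nearly optimal for online learning in general geometry. The two notions of type agree in the classical spaces but can be far apart [10]. The online lower bound does not settle the offline question, because an online adversary may change the function in every round. An oracle must answer consistently with one convex function.

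Recently, Bullins, Guzmán, Martínez-Rubio and Molina [3] obtained nearly optimal rates on $\ell_p$-balls when Lipschitz continuity is measured in another $\ell_q$-norm; see also [14]. They bound the value of an auxiliary online game from both sides by the sequential fat-shattering dimension. We know of no earlier lower bound on the oracle complexity itself, for general sets, in terms of a sequential quantity.

### 1.3 Contribution

We answer the question of Sect. 1.1 at the level of exponents. For every family $\mathcal X$ of convex bodies of unbounded dimension, with their intrinsic norms, Theorem 9 gives

$$\lim_{\epsilon\to0}\frac{\log T_\rho(\mathcal X,\epsilon)}{\log(1/\epsilon)}=\frac1{\nu(\rho,q(\mathcal X))},\qquad\forall\,\rho\in[0,1], \tag{5}$$

where $1/0=\infty$. No symmetry or other regularity of the bodies is assumed. Thus one number determines the exponent at all smoothness levels, and a variant of ACLB attains it. In particular, a dimension-free exponent better than that of the Frank–Wolfe method is possible for smooth problems if and only if $q(\mathcal X)<\infty$.

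**Table 1** The exponent in (5)

| Smoothness | $q(\mathcal X)=2$ | $q(\mathcal X)=q\in(2,\infty)$ | $q(\mathcal X)=\infty$ |
|---|---|---|---|
| $\rho=0$ | $2$ | $q$ | no finite bound |
| $0<\rho<1$ | $2/(1+3\rho)$ | $q/(1+\rho+q\rho)$ | $1/\rho$ |
| $\rho=1$ | $1/2$ | $q/(q+2)$ | $1$ |

Behind (5) is a statement about a single body (Theorem 8). Suppose that some method beats the $q$-rate by a large enough constant times $(\log J)^\rho$, at one horizon $J$ and one smoothness level $\rho$. Then the body has $\bar q$-prox-functions for all $\bar q>q$, with range $\mathcal O_{q,\bar q}(J^3\log J)$ independent of the dimension.

For an arbitrary norm and $\rho=0$, Theorem 10 shows that ACLB is optimal up to a polynomial. It also shows that dimension-free optimization is equivalent to online learnability. The examples of Sect. 4 answer Sridharan's question in the negative.

The idea of the lower bound is as follows. If no good prox-function exists, some martingale with bounded steps grows in norm much faster than $\sqrt m$ in $m$ steps. Its pairing with any fixed point is a scalar martingale, which grows only like $\sqrt m$. A long block of it, once normalized, is therefore a linear function that almost vanishes at every query made before the block is revealed. We show that such blocks can replace the coordinates in the classical construction.

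The results have three limitations. The upper and lower bounds in (5) may differ by a factor $\epsilon^{-o(1)}$. Only oracle calls are counted, not the cost of the subproblems. Finally, the bounds are uniform over the family, so even a logarithmic dependence on the dimension counts as unbounded.

### 1.4 Paper organization

Section 2 describes the method and constructs its prox-functions. Section 3 proves the upper bound, the lower bound and the three theorems. Section 4 gives examples, and Sect. 5 concludes.

## 2 Accelerated constrained level-bundle method

For a level $l$, define the improvement function

$$h(x,l):=\max\{f(x)-l,\ g_1(x),\dots,g_{n_c}(x)\}.$$

Procedure 1 either certifies $l<f^*$ or finds a point where $h(\cdot,l)$ is small. It is the inner loop of [4, 11] with a general prox-function $\omega$ in place of the squared Euclidean distance.

> **Procedure 1** Level test $\mathcal G(l)$
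>
> 1. (Initialization) Set $R_0=X$, choose $x_0=x_0^u\in\arg\min_X\omega$, and set $k=1$.
> 2. (Cutting planes) With $\alpha_k=2/(k+1)$, set $x_k^l=(1-\alpha_k)x_{k-1}^u+\alpha_kx_{k-1}$ and
> $$\underline R_k=\{x\in R_{k-1}:\ \ell_f(x_k^l,x)\le l,\ \ \ell_{g_i}(x_k^l,x)\le0\ \ \forall i\}.$$
> 3. (Prox step) If $\underline R_k=\emptyset$, **output** "$l<f^*$". Otherwise choose $x_k\in\arg\min_{\underline R_k}\omega$.
> 4. (Upper point) Set $x_k^u=(1-\alpha_k)x_{k-1}^u+\alpha_kx_k$. If $h(x_k^u,l)\le\epsilon/2$, **output** $x_k^u$.
> 5. (Bundle management) Choose a closed convex set $R_k$ with $\underline R_k\subseteq R_k\subseteq X$ on which $x_k$ minimizes $\omega$. Increase $k$ by one and go to Step 2.

The choice $R_k=\underline R_k$ is always admissible. If $\omega$ is differentiable, one may instead keep the single inequality $\langle\nabla\omega(x_k),x-x_k\rangle\ge0$.

We next construct prox-functions. Translate $X$ so that $0\in X$, and define

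$$V_0(s):=\max_{x\in X}\langle s,x\rangle,\qquad V_k(s):=\max_{\|d\|_*\le1}\frac{V_{k-1}(s+d)+V_{k-1}(s-d)}2,\qquad r_k:=V_k(0). \tag{6}$$

A translation of $X$ adds a linear function to every $V_k$, so it does not affect $r_k$. This number is the sequential Rademacher complexity of [22], which agrees up to a constant factor with the minimax regret of $k$ rounds of online linear optimization on $X$.

By induction, each $V_k$ is $1$-Lipschitz in $\|\cdot\|_*$ and satisfies $V_k(s+s')\le V_0(s)+V_k(s')$. Taking $d=0$ in (6) gives $V_{k-1}\le V_k$. Hence

$$V_0\le V_k\le V_0+r_k,\qquad 0=r_0\le r_k\le k,\qquad r_{k+k'}\le r_k+r_{k'}, \tag{7}$$

where the last inequality follows by applying the recursion $k'$ times to $V_k\le V_0+r_k$.

The next proposition is a version of Pisier's renorming argument [20]; see also [23].

**Proposition 1**

(a) *For every $K\ge1$ there is a prox-function $\omega_K$ of range $r_K$ such that $\Delta_{\omega_K}(x,\bar x)\ge\frac12\|x-\bar x\|-r_K/K$ for all $x,\bar x\in X$.*

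(b) *Let $q\ge2$ and $B\ge1$. If $r_k\le k(B/k)^{1/q}$ for all $k\ge1$, then $\Omega_{\bar q}(X)\le2\cdot4^{\bar q}B/(\bar q-q)$ for all $\bar q>q$.*

*Proof* (a) Let $W=\frac1K\sum_{k=0}^{K-1}V_k$. By (6) and (7), $V_0\le W\le V_0+r_K$, and for $\|d\|_*\le1$,

$$\frac{W(s+d)+W(s-d)}2\le W(s)+\frac{V_K(s)-V_0(s)}K\le W(s)+\frac{r_K}K .$$

Put $\omega_K(x)=r_K+\sup_s\{\langle s,x\rangle-W(s)\}$. This function is convex and lower semicontinuous, and on $X$ it takes values in $[0,r_K]$. Testing the suprema for $x$ and $\bar x$ at $s+d$ and $s-d$ gives

$$\frac{\omega_K(x)+\omega_K(\bar x)}2\ge r_K+\Big\langle s,\frac{x+\bar x}2\Big\rangle-W(s)+\Big\langle d,\frac{x-\bar x}2\Big\rangle-\frac{r_K}K .$$

Now maximize over $s$ and $d$.

(b) For $i\ge3$ let $K_i=\lceil B2^{iq}\rceil$. Then $r_{K_i}/K_i\le2^{-i}$ and $r_{K_i}\le2B2^{i(q-1)}$. Define

$$\omega=\sum_{i\ge3}2\cdot2^{(2-i)(\bar q-1)}\,\omega_{K_i}.$$

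Its range is at most $4^{\bar q}B\sum_{i\ge3}2^{-i(\bar q-q)}\le2\cdot4^{\bar q}B/(\bar q-q)$.

Let $t=\frac12\|x-\bar x\|\in(0,\frac12]$, and choose $i\ge3$ with $2^{1-i}<t\le2^{2-i}$. Every term contributes nonnegatively to $\Delta_\omega(x,\bar x)$. By (a), the $i$th term contributes at least $2t^{\bar q-1}(t-2^{-i})\ge t^{\bar q}$. □

The outer loop is a bisection on the level. It uses neither $\rho$ nor any constant attached to $\omega$.

> **Algorithm 1** ACLB with a prox-function $\omega$
>
> 1. Given $\epsilon\in(0,1]$, pick $p\in X$ and set $\underline l=f(p)-1$, $\overline l=f(p)+1$. Let $\hat x$ be the output of $\mathcal G(\overline l)$.
> 2. If $\overline l-\underline l\le\epsilon/2$, **output** $\hat x$.
> 3. Run $\mathcal G(l)$ with $l=(\underline l+\overline l)/2$. If it reports $l<f^*$, set $\underline l=l$. Otherwise set $\overline l=l$ and let $\hat x$ be its output. Go to Step 2.

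## 3 Convergence analysis

We first bound the cost of Algorithm 1, following [4, 11]. We then prove the lower bound and combine the two.

**Lemma 2** *If Procedure 1 generates $x_1,\dots,x_K$, then*

$$h(x_K^u,l)\le\frac4{K^{1+\rho}}\sum_{k=1}^K\|x_k-x_{k-1}\|^{1+\rho}. \tag{8}$$

*Proof* Let $\phi$ be $f-l$ or one of the $g_i$. We have $x_k^u-x_k^l=\alpha_k(x_k-x_{k-1})$ and $\ell_\phi(x_k^l,x_k)\le0$. By (2) and convexity,

$$\phi(x_k^u)\le(1-\alpha_k)\phi(x_{k-1}^u)+\frac{2\alpha_k^{1+\rho}}{1+\rho}\|x_k-x_{k-1}\|^{1+\rho}.$$

Multiply by $k(k+1)/2$. The coefficient of $\phi(x_{k-1}^u)$ becomes $k(k-1)/2$. The coefficient of the last term becomes $2k\alpha_k^\rho/(1+\rho)\le2K^{1-\rho}$, since $2^\rho\le1+\rho$. Summing over $k$ gives (8). □

**Lemma 3** *The following statements hold for Procedure 1.*

(a) *If $\underline R_k=\emptyset$, then $l<f^*$.*

(b) *If $\omega$ has range $\Omega$ and $x_1,\dots,x_K$ are generated, then $\sum_{k=1}^K\Delta_\omega(x_k,x_{k-1})\le\Omega/2$.*

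*Proof* (a) Cutting planes are minorants. By induction, every $x\in X$ with $h(x,l)\le0$ therefore lies in all the sets $\underline R_k$. Such a point exists if $l\ge f^*$.

(b) The midpoint of $x_{k-1}$ and $x_k$ lies in $R_{k-1}$, on which $x_{k-1}$ minimizes $\omega$. Thus $\Delta_\omega(x_k,x_{k-1})\le\frac12(\omega(x_k)-\omega(x_{k-1}))$, and the sum telescopes. □

**Proposition 4** *Algorithm 1 finds an $\epsilon$-solution within $1+2K\lceil\log_2(8/\epsilon)\rceil$ oracle calls if the integer $K\ge1$ satisfies one of the following:*

(a) *$\omega$ is a positive multiple of a $q$-prox-function of range $\Omega$, and $16K^{-\rho}(\Omega/K)^{(1+\rho)/q}\le\epsilon/2$;*

(b) *$\omega$ is any prox-function, and $4K^{-\rho}\le\epsilon/2$;*

(c) *$\rho=0$, $\omega=\omega_K$, and $12r_K/K\le\epsilon/2$.*

*Proof* Write $\delta_k=\|x_k-x_{k-1}\|$. Scaling $\omega$ does not change the iterates. In case (a), Lemma 3(b) gives $\sum_{k\le K}\delta_k^q\le2^q\Omega$, so the power mean inequality yields

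$$\frac1K\sum_{k\le K}\delta_k^{1+\rho}\le4(\Omega/K)^{(1+\rho)/q}.$$

In case (b) we use $\delta_k\le1$. In case (c), Lemma 3(b) and Proposition 1(a) give $\sum_{k\le K}\delta_k\le3r_K$. In all three cases, (8) shows that Procedure 1 stops within $K$ iterations, each of which makes two oracle calls.

By (2), initially $\underline l\le f^*\le\overline l$, so the first run of Procedure 1 returns a point. From then on, $\underline l\le f^*$ and $h(\hat x,\overline l)\le\epsilon/2$ hold throughout. The final $\hat x$ is therefore an $\epsilon$-solution. The procedure is run at most $\lceil\log_2(8/\epsilon)\rceil$ times. □

We turn to the lower bound. Let $J\ge2$ be an integer and $\gamma>0$. Finitely valued random vectors $a_1,\dots,a_J\in\mathbb R^n$ form a *hidden sequence with margin $\gamma$* if they have two properties.

- **(H1)** With probability at least $9/10$, all $a_t$ satisfy $\|a_t\|_*\le1$, and some $x^*\in X$ satisfies $\langle a_t,x^*\rangle\le-\gamma$ for all $t$.
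- **(H2)** For every $t$ and every $x\in X$,
$$\mathbb P\Big(|\langle a_t,x\rangle|>\frac\gamma{8J}\ \Big|\ a_1,\dots,a_{t-1}\Big)\le\frac1{10J^2}.$$

Since $\|x^*\|\le1$, necessarily $\gamma\le1$.

The next lemma follows the scheme of [7, 8, 16]. Its hard instance is a max-type function smoothed by Nesterov's technique [19].

**Lemma 5** *If $X$ has a hidden sequence of length $J$ with margin $\gamma$, then for every $\rho\in[0,1]$,*

$$T_\rho(X,\epsilon)\ge J\qquad\text{whenever}\qquad\epsilon\le\frac\gamma2\Big(\frac{\gamma}{16J\log_2J}\Big)^\rho. \tag{9}$$

*Proof* Put $\delta=\gamma/(8J)$, $\kappa=\delta/(2\log_2J)$ and $p=1+1/\log_2J\in(1,2]$. Let $z_t(x)=\langle a_t,x\rangle-4\delta(t-1)$. With $Y$ the standard simplex in $\mathbb R^J$, define

$$\phi(x)=\max_{y\in Y}\Big\{\sum_{t=1}^Jy_tz_t(x)-\frac\delta2\|y\|_p^2\Big\}. \tag{10}$$

Let $y(x)$ be the maximizer, so that $\nabla\phi(x)=\sum_ty_t(x)a_t$. Let $\phi_t$ be the same maximum restricted to vectors $y$ supported on $\{1,\dots,t\}$. We take $f=\kappa^\rho\phi$ and $g_i\equiv0$.

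*Smoothness.* Suppose that the event in (H1) occurs. The function $\frac12\|y\|_p^2$ is strongly convex with modulus $p-1$ in $\|\cdot\|_p$ [1]. Also, $\|y\|_1\le J^{p-1}\|y\|_p=2\|y\|_p$. The optimality conditions for (10) therefore give

$$\frac{\delta(p-1)}4\|y(x)-y(\bar x)\|_1^2\le\langle z(x)-z(\bar x),y(x)-y(\bar x)\rangle\le\|x-\bar x\|\,\|y(x)-y(\bar x)\|_1 .$$

Hence

$$\|\nabla\phi(x)-\nabla\phi(\bar x)\|_*\le2\min\{1,\|x-\bar x\|/\kappa\}\le2(\|x-\bar x\|/\kappa)^\rho .$$

Together with $\|\nabla\phi\|_*\le1$ and $\kappa\le1$, this shows $f\in\mathcal F_\rho$.

*Locality.* On $Y$, the partial derivatives $\|y\|_p^{2-p}y_t^{p-1}$ of $\frac12\|y\|_p^2$ lie in $[0,1]$. By optimality, $y_s(x)>0$ then forces $z_s(x)\ge\max_tz_t(x)-\delta$. Suppose that

$$|\langle a_s,x\rangle|\le\delta\qquad\text{for all }s\ge t. \tag{11}$$

Then $z_s(x)\le z_t(x)-2\delta$ for all $s>t$. So $\phi$ and $\phi_t$ have the same value and gradient at $x$.

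*The run of a method.* Take a method with $J-1$ calls, whose random seed is independent of the $a_t$. Simulate it by answering its $t$th query $x_t$ with $\kappa^\rho\phi_t$, and denote its output by $x_J$. Then $x_t$ depends only on the seed and on $a_1,\dots,a_{t-1}$.

By (H2) and a union bound over the pairs $t\le s$, with probability at least $9/10$ every $x_t$ satisfies (11). In that event, the simulated run coincides with the true run on $f$, and

$$\phi(x_J)\ge z_J(x_J)-\delta/2\ge-4\delta(J-1)-3\delta/2>-\gamma/2 .$$

In the event of (H1) we have $\phi(x^*)\le-\gamma$. Both events occur with probability at least $4/5$. Hence there is a fixed realization with $f\in\mathcal F_\rho$ on which the error exceeds $\kappa^\rho\gamma/2$ with probability at least $4/5$. □

It remains to construct hidden sequences. Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs. A *tree* is a sequence $d_1,\dots,d_N$ in which $d_j$ is a function of $\sigma_1,\dots,\sigma_{j-1}$ and $\|d_j\|_*\le1$. For a fixed index set $I$, write $S_I=\sum_{j\in I}\sigma_jd_j$. Tail bounds of the following kind appear in [21].

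**Lemma 6** *Let $u>0$.*

(a) *For every tree and every $I$ with $|I|=k\ge1$, we have $\mathbb E\,V_0(S_I)\le r_k$ and $\mathbb P(V_0(S_I)>r_k+u\sqrt k)\le e^{-u^2/2}$.*

(b) *There is a tree with $\mathbb P(V_0(S_{\{1,\dots,N\}})<r_N-u\sqrt N)\le e^{-u^2/2}$.*

*Proof* Let $I=\{j_1<\dots<j_k\}$, and let $s_0=0,s_1,\dots,s_k$ be the partial sums of $S_I$. Put

$$c_i=\tfrac12\big[V_{k-i}(s_{i-1}+d_{j_i})-V_{k-i}(s_{i-1}-d_{j_i})\big].$$

Then $|c_i|\le1$, and $c_i$ is determined by the signs before $\sigma_{j_i}$. By (6),

$$V_{k-i}(s_i)\le V_{k-i+1}(s_{i-1})+\sigma_{j_i}c_i .$$

Summing gives $V_0(S_I)\le r_k+\sum_i\sigma_{j_i}c_i$. Equality holds if $I=\{1,\dots,N\}$ and each $d_j$ is chosen as a maximizer in (6). Taking expectations and applying the Azuma–Hoeffding inequality proves both parts. □

From now on, let

$$u_J:=\sqrt{2\ln(40J^2)},\qquad B_J:=2^{12}u_J^2J^3 .$$

The following proposition is the key step.

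**Proposition 7** *Let $q\ge2$ and $J\ge2$. Suppose that $r_k>k(B_J/k)^{1/q}$ for some $k\ge1$, and let $N$ be the least such $k$.*

(a) *$X$ has a hidden sequence of length $J$ with margin $\frac14(B_J/N)^{1/q}$.*

(b) *If $\|\cdot\|$ is the intrinsic norm, then $X$ has a hidden sequence of length $J$ with margin at least $J^{-1/q}/17$.*

*Proof* Write $u=u_J$, $B=B_J$ and $\theta=1-1/q\ge1/2$. Since $r_N\le N$, we have $N>B\ge J$. Let $m=\lfloor N/J\rfloor$, so that $N/(2J)\le m\le N/J$.

By the minimality of $N$ and the concavity of $t\mapsto t^\theta$,

$$r_N-r_{N-m}\ge B^{1/q}\big(N^\theta-(N-m)^\theta\big)\ge\Gamma:=\frac m2\Big(\frac BN\Big)^{1/q}. \tag{12}$$

Since $B/N<1$ and $q\ge2$,

$$\Gamma\ge\frac N{4J}\sqrt{\frac BN}=16u\sqrt{JN}\ge16uJ\sqrt m. \tag{13}$$

Take the tree of Lemma 6(b) and let $S=S_{\{1,\dots,N\}}$. For $t=1,\dots,J$, define the blocks

$$D_t=\sum_{j=(t-1)m+1}^{tm}\sigma_jd_j .$$

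Consider the $3J+1$ inequalities

$$V_0(S)\ge r_N-u\sqrt N,\qquad V_0(S-D_t)\le r_{N-m}+u\sqrt N,\qquad V_0(\pm D_t)\le r_m+u\sqrt m. \tag{14}$$

By Lemma 6, applied also to the tree $(-d_j)$, each fails with probability at most $1/(40J^2)$. So all of them hold with probability at least $9/10$. Assume that they do.

*One point pairs well with every block.* Let $x^*\in X$ attain $V_0(S)$. By (12)–(14), for every $t$,

$$\langle D_t,x^*\rangle=V_0(S)-\langle S-D_t,x^*\rangle\ge V_0(S)-V_0(S-D_t)\ge\Gamma-2u\sqrt N\ge\Gamma/2. \tag{15}$$

*The blocks have controlled norm.* In any norm, $\|D_t\|_*\le m$. In the intrinsic norm, (13), (14) and the minimality of $N$ give

$$\|D_t\|_*=V_0(D_t)+V_0(-D_t)\le2m(B/m)^{1/q}+2u\sqrt m\le3m(B/m)^{1/q}.$$

Let $\Lambda=m$ in case (a) and $\Lambda=3m(B/m)^{1/q}$ in case (b). Set $a_t=-D_t/\Lambda$ and $\gamma=\Gamma/(2\Lambda)$. Then (H1) follows from (15).

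*A block is invisible at any fixed point.* Fix $x\in X$ and condition on the first $(t-1)m$ signs, which determine $a_1,\dots,a_{t-1}$. Then $\langle D_t,x\rangle$ is a sum of $m$ scalar martingale differences bounded by $1$. By the Azuma–Hoeffding inequality, $|\langle a_t,x\rangle|\le u\sqrt m/\Lambda$ except with probability $1/(20J^2)$. By (13), $u\sqrt m/\Lambda\le\gamma/(8J)$. This proves (H2).

In case (a), $\gamma=\frac14(B/N)^{1/q}$. In case (b), $\gamma=\frac1{12}(m/N)^{1/q}\ge\frac1{12}(2J)^{-1/q}\ge J^{-1/q}/17$. □

We can now state the main results. The first concerns one body.

**Theorem 8** *Let $X$ be a convex body with its intrinsic norm, let $q\in[2,\infty)$, and let $J\ge2$ be an integer. At least one of the following statements holds.*

(a) *For every $\rho\in[0,1]$ and every $\epsilon\le10^{-4}J^{-\nu(\rho,q)}(\log_2J)^{-\rho}$, we have $T_\rho(X,\epsilon)\ge J$.*

(b) *For every $\bar q>q$, we have $\Omega_{\bar q}(X)\le2\cdot4^{\bar q}B_J/(\bar q-q)$.*

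*Proof* If $r_k\le k(B_J/k)^{1/q}$ for all $k$, then Proposition 1(b) gives (b). Otherwise Proposition 7(b) provides a hidden sequence with $\gamma\ge J^{-1/q}/17$. Lemma 5 then gives (a), because $2\cdot17^2\cdot16<10^4$. □

**Theorem 9** *Let $\mathcal X$ be a family of convex bodies of unbounded dimension, each with its intrinsic norm. Let $\rho\in[0,1]$ and $\nu=\nu(\rho,q(\mathcal X))$.*

(a) *For every integer $J\ge2$ and every $\epsilon<10^{-4}J^{-\nu}(\log_2J)^{-\rho}$, we have $T_\rho(\mathcal X,\epsilon)\ge J$. In particular, if $\nu=0$, then $T_\rho(\mathcal X,\epsilon)=\infty$ for all $\epsilon<10^{-4}$.*

(b) *Every $X\in\mathcal X$ has a prox-function, independent of $\rho$ and $\epsilon$, with the following property. If $\nu>0$, Algorithm 1 finds an $\epsilon$-solution within $\epsilon^{-1/\nu-o(1)}$ oracle calls as $\epsilon\to0$, uniformly over $X\in\mathcal X$.*

*Consequently, (5) holds.*

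*Proof* (a) Suppose first that $q(\mathcal X)>2$. Choose $2\le q<\bar q<q(\mathcal X)$, with $q$ large enough that $\epsilon\le10^{-4}J^{-\nu(\rho,q)}(\log_2J)^{-\rho}$. By (4), $\Omega_{\bar q}$ is unbounded on $\mathcal X$. Hence some $X\in\mathcal X$ violates Theorem 8(b), and so satisfies Theorem 8(a).

Suppose now that $q(\mathcal X)=2$. We use Dvoretzky's theorem for general convex bodies [12], in its polar form. It states that, for every $k$, each convex body of sufficiently large dimension has an affine image in $\mathbb R^k$ that lies between the Euclidean balls of radii $1$ and $2$ centered at the origin.

Take $k=JM$ with $M=2560J^5$, and take such a body $X\in\mathcal X$. After a translation, $0\in X$ and the map is linear; call it $\Pi$. Split the coordinates of $\mathbb R^k$ into $J$ groups of size $M$. Choose a coordinate vector $e_t$ from group $t$ uniformly and independently, and set $a_t=\Pi^{\top}e_t/4$.

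Then $\|a_t\|_*\le1$. A point $x^*\in X$ with $\Pi x^*=-J^{-1/2}\sum_te_t$ gives (H1) with $\gamma=1/(4\sqrt J)$. For any $x\in X$, at most $256J^3$ coordinates of $\Pi x$ exceed $1/(8J^{3/2})$ in absolute value, which gives (H2). Since $\gamma\ge J^{-1/2}/17$, Lemma 5 applies as in Theorem 8.

(b) If $q(\mathcal X)=\infty$, take $\omega=0$ and use Proposition 4(b). Otherwise let $q_j\downarrow q(\mathcal X)$ strictly, and choose finite numbers $\Omega^{(j)}>\sup_{X\in\mathcal X}\Omega_{q_j}(X)$. On each $X$, let $\omega^{(j)}$ be a $q_j$-prox-function of range $\Omega^{(j)}$, and put

$$\omega=\sum_{j\ge1}2^{-j}\omega^{(j)}/\Omega^{(j)} .$$

For every $j$, the function $2^j\Omega^{(j)}\omega$ is a $q_j$-prox-function of range $2^j\Omega^{(j)}$. Proposition 4(a) bounds the number of calls by $C_j\,\epsilon^{-1/\nu(\rho,q_j)}\log(8/\epsilon)$, with $C_j$ independent of $X$. Since this holds for every $j$, (b) follows. □

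The last theorem allows a norm unrelated to $X$. It covers all max-type functions $\max_{y\in Y}\{\langle Ax,y\rangle-\chi(y)\}$ with $\|A^\top y\|_*\le1$ on $Y$, when these are accessed only through the first-order oracle.

**Theorem 10** *Let $\rho=0$, and let each body carry any norm in which its diameter is at most $1$.*

(a) *Let $\epsilon\le1/288$ and $J\ge2$, and suppose that $T_0(X,\epsilon)<J$. Then $K=\lfloor B_J/(64\epsilon^2)\rfloor$ satisfies $r_K/K\le12\epsilon$. Moreover, Algorithm 1 with $\omega_K$ finds a $288\epsilon$-solution within $\mathcal O(J^3\epsilon^{-2}\log J\,\log(1/\epsilon))$ oracle calls.*

(b) *For a family $\mathcal X$, the complexity $T_0(\mathcal X,\epsilon)$ is finite for every $\epsilon>0$ if and only if $\sup_{X\in\mathcal X}r_k(X)/k\to0$ as $k\to\infty$.*

*Proof* (a) Suppose that $r_K>\sqrt{B_JK}$. Then Proposition 7(a) applies with $q=2$ and $N\le K$. It gives a hidden sequence with margin at least $\frac14\sqrt{B_J/K}\ge2\epsilon$. Lemma 5 then yields $T_0(X,\epsilon)\ge J$, a contradiction. Hence $r_K/K\le\sqrt{B_J/K}\le\sqrt{128}\,\epsilon\le12\epsilon$. Proposition 4(c) gives the second claim.

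(b) By (7), the sequence $\bar r_k=\sup_Xr_k(X)$ is subadditive, so $\bar r_k/k$ converges to its infimum. If all the complexities are finite, this infimum is $0$ by (a). The converse follows from Proposition 4(c). □

## 4 Examples

For the $\ell_p$-balls with a fixed $p\in(1,\infty)$, it is classical that $q(\mathcal X)=\max\{2,p\}$, and (5) returns the exponents of [8, 17, 18]. The two examples below lie beyond lower bounds based on a fixed system of directions.

Recall that vectors $d_1,\dots,d_k$ in the dual unit ball are *$\epsilon$-shattered* if there are numbers $c_j$ with the following property: for every sign pattern $\sigma$, some $x\in X$ has $\sigma_j(\langle d_j,x\rangle-c_j)\ge\epsilon$ for all $j$. The fat-shattering dimension is the largest such $k$. Summing over $j$ and averaging over the signs shows that shattered vectors satisfy

$$k\epsilon\le\mathbb E\,V_0\Big(\sum_j\sigma_jd_j\Big). \tag{16}$$

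### 4.1 Symmetric bodies that admit no acceleration

James [10] constructed a nonreflexive real Banach space $F$ of type 2. In particular, $\mathbb E\|\sum_{j\le k}\sigma_jd_j\|_F\le C\sqrt k$ for all fixed $d_j$ in its unit ball. Let $\mathcal X$ consist of the unit balls of $H^*$, where $H$ ranges over the finite-dimensional subspaces of $F$. The intrinsic dual norm is $2\|\cdot\|_F$. By (16), the fat-shattering dimension is $\mathcal O(\epsilon^{-2})$ on all of $\mathcal X$, as it is for Euclidean balls.

Since $F$ is nonreflexive, there are $v_i$ and $\varphi_j$ in the unit balls of $F$ and $F^*$ with $\varphi_j(v_i)=\frac12$ for $j\le i$ and $\varphi_j(v_i)=0$ for $j>i$ [9]. Let $H$ be the span of $v_1,\dots,v_{2^k}$. Locate a uniformly random $j^*\in\{1,\dots,2^k\}$ by bisection. If step $t$ asks whether $j^*\le i_t$, put $d_t=v_{i_t}/2$, and let $\sigma_t=1$ exactly when the answer is yes.

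This defines a tree with $\mathbb E\,\varphi_{j^*}(\sum_t\sigma_td_t)=k/8$. Hence $r_k\ge k/8$ by Lemma 6(a). By Theorem 10(b), $T_0(\mathcal X,\epsilon)$ is infinite for some $\epsilon$, so $q(\mathcal X)=\infty$ by Proposition 4(a).

Theorem 9 now shows that nonsmooth problems on these bodies have no dimension-free complexity bound. It also shows that smooth problems need $\epsilon^{-1+o(1)}$ calls, whereas the Rademacher type would suggest $\epsilon^{-1/2}$.

### 4.2 An elementary example on the simplex

Let $X=\{x\in\mathbb R^n_+:\sum_ix_i\le1\}$. Let $\|x\|=\max_I|\sum_{i\in I}x_i|$, where $I$ ranges over the intervals of $\{1,\dots,n\}$. The dual ball is the convex hull of the vectors $\pm\mathbf 1_I$.

By convexity, the right side of (16) is largest when each $d_j$ has this form. Write each $\mathbf 1_I$ as a difference of two step functions and sort the steps. The right side is then bounded by the expected absolute maxima of two random walks of length $k$, hence by $4\sqrt k$ by Doob's inequality. So the fat-shattering dimension is at most $16/\epsilon^2$ for every $n$.

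Now let $M=80J^3$ and $n\ge M^J$. Put $I_0=\{1,\dots,M^J\}$, and let $I_t$ be a uniformly random one of the $M$ equal subintervals of $I_{t-1}$. Set $a_t=-\mathbf 1_{I_t}$.

The vertex of $X$ indexed by the single element of $I_J$ gives (H1) with $\gamma=1$. Any $x\in X$ puts mass above $1/(8J)$ on fewer than $8J$ of the subintervals, which gives (H2). By Lemma 5,

$$T_0(X,1/2)\ge c\,\frac{\log n}{\log\log n}$$

for an absolute constant $c>0$ and all large $n$. Thus the oracle complexity cannot be bounded in terms of the fat-shattering dimension and the accuracy alone.

## 5 Concluding remarks

We showed that, in the affine-invariant setting, uniform convexity is necessary as well as sufficient for fast dimension-free convergence. The best power of uniform convexity determines the complexity exponent at every smoothness level, and an accelerated level bundle method attains that exponent, also under functional constraints.

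Three questions remain open. We do not know the true size of the factor $\epsilon^{-o(1)}$ in Theorem 9. We do not know whether the power $J^3$ in Theorems 8 and 10 can be lowered to $J^{1+o(1)}$. Finally, the prox-functions of Proposition 1 come from an expensive recursion, and it would be useful to know for which bodies comparable ones can be computed efficiently.

## References

1. Ball, K., Carlen, E.A., Lieb, E.H.: Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math. **115**, 463–482 (1994)
2. Ben-Tal, A., Nemirovski, A.: Non-Euclidean restricted memory level method for large-scale convex optimization. Math. Program. **102**, 407–456 (2005)
3. Bullins, B., Guzmán, C., Martínez-Rubio, D., Molina, M.: The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687 (2026)
4. Chen, Y., Ye, X., Zhang, W.: Acceleration techniques for level bundle methods in weakly smooth convex constrained optimization. Comput. Optim. Appl. (2020). https://doi.org/10.1007/s10589-020-00208-9
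5. d'Aspremont, A., Guzmán, C., Jaggi, M.: Optimal affine-invariant smooth minimization algorithms. SIAM J. Optim. **28**(3), 2384–2405 (2018)
6. Deng, Q., Lan, G., Lin, Z.: Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization. arXiv:2412.06319 (2024)
7. Diakonikolas, J., Guzmán, C.: Lower bounds for parallel and randomized convex optimization. J. Mach. Learn. Res. **21**(5), 1–31 (2020)
8. Guzmán, C., Nemirovski, A.: On lower complexity bounds for large-scale smooth convex optimization. J. Complexity **31**(1), 1–14 (2015)
9. James, R.C.: Weak compactness and reflexivity. Israel J. Math. **2**, 101–119 (1964)
10. James, R.C.: Nonreflexive spaces of type 2. Israel J. Math. **30**, 1–13 (1978)
11. Lan, G.: Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math. Program. **149**, 1–45 (2015)
12. Larman, D.G., Mani, P.: Almost ellipsoidal sections and projections of convex bodies. Math. Proc. Cambridge Philos. Soc. **77**, 529–546 (1975)
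13. Lemaréchal, C., Nemirovskii, A., Nesterov, Y.: New variants of bundle methods. Math. Program. **69**, 111–147 (1995)
14. Loginov, T., Gasnikov, A., Dorn, Y., Shestakov, A., Tupitsa, N., Osmanov, O., Dvinskikh, D.: The complexity of convex optimization with mismatched geometry. arXiv:2609.32910 (2026)
15. Maurey, B., Pisier, G.: Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. Studia Math. **58**, 45–90 (1976)
16. Nemirovski, A.: On parallel complexity of nonsmooth convex optimization. J. Complexity **10**(4), 451–463 (1994)
17. Nemirovski, A., Nesterov, Y.: Optimal methods of smooth convex minimization. USSR Comput. Math. Math. Phys. **25**(2), 21–30 (1985)
18. Nemirovski, A., Yudin, D.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
19. Nesterov, Y.: Smooth minimization of non-smooth functions. Math. Program. **103**, 127–152 (2005)
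20. Pisier, G.: Martingales with values in uniformly convex spaces. Israel J. Math. **20**, 326–350 (1975)
21. Rakhlin, A., Sridharan, K.: On equivalence of martingale tail bounds and deterministic regret inequalities. In: Conference on Learning Theory (2017)
22. Rakhlin, A., Sridharan, K., Tewari, A.: Online learning via sequential complexities. J. Mach. Learn. Res. **16**, 155–186 (2015)
23. Srebro, N., Sridharan, K., Tewari, A.: On the universality of online mirror descent. In: Advances in Neural Information Processing Systems (2011)
24. Sridharan, K.: Learning from an Optimization Viewpoint. Ph.D. thesis, Toyota Technological Institute at Chicago. arXiv:1204.4145 (2012)
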